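# Constrained Submodular Secretary Problems: A General Reduction to the Linear Case

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gupta, Roth, Schoenebeck and Talwar *(WINE '10)* gave secretary algorithms for non-monotone submodular objectives whose ratios matched, up to constants, those then known for linear objectives. Feldman and Zenklusen *(FOCS '15)* explained this for matroids, through a reduction built on the greedy algorithm. We ask whether the submodular problem reduces to the linear one under an *arbitrary* downward-closed constraint.

We show that it does, up to an iterated logarithm, whenever the constraint has a contention resolution scheme. If the constraint has rank $k$ and correlation gap $\kappa$, then any $\alpha$-competitive secretary algorithm for linear objectives gives an $O((\alpha\kappa)^3\log^* k)$-competitive algorithm for all non-negative submodular objectives. Given an offline approximation algorithm, the reduction also has a polynomial-time version.

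The correlation gap cannot be left out: there are constraints with a constant-competitive linear algorithm for which coverage functions force a ratio of $\Omega(k/\log k)$. We also show that the iterated logarithm is exactly the loss incurred in the main step of the reduction, which learns linear weights from a sample.

## 1 Introduction

We give a black-box reduction from submodular secretary problems to linear ones under a general independence system. The objective is non-negative and has $f(\emptyset)=0$, but need not be monotone. Gupta et al. [GRST10] treated uniform, partition and general matroids one at a time. Later reductions handle all matroids [FZ15] and intersections of matroids [FSZ18], and depend on the behavior of the greedy algorithm. We assume no exchange property, and use only the *correlation gap* $\kappa$ of the constraint. For a constraint of rank $k$ on $n$ elements, our results are these:

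- Any $\alpha$-competitive algorithm for linear objectives gives an $O((\alpha\kappa)^3\log^* k)$-competitive algorithm for submodular objectives (Theorem 4.1).
- If the linear algorithm runs in polynomial time, and the offline submodular problem has a polynomial-time $\gamma$-approximation, we get ratio $O(\gamma(\alpha\kappa)^3\log^* n)$ in polynomial time (Theorem 4.2).
- Every constraint has a $\kappa^3\,\mathrm{polylog}(k)$-competitive submodular secretary algorithm, however large $n$ is (Theorem 4.3).

The correlation gap is constant for matroids, matchings, knapsacks, packing constraints of constant column sparsity, and intersections of constantly many of these [CVZ14]. It is at most $p+1$ for $p$-independence systems [Yan11].

We also prove two lower bounds:

- No such reduction holds for all constraints. There is a constraint with $\alpha,\gamma=O(1)$ on which every submodular secretary algorithm has ratio $\Omega(k/\log k)$, and this ratio is $\Omega(\kappa)$ (Theorem B.1). The separation is nearly the largest possible, since picking the best single element is always $O(k)$-competitive.
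- Our main step replaces $f$ by linear weights learned from a sample, at a loss of $O(\log^* k)$. When the constraint is revealed with the elements, every procedure with the same guarantees loses $\Omega(\log^* k)$, even for constant $\kappa$ (Theorem B.2).

For particular constraints such as matroids, dedicated algorithms have better ratios than ours. What we gain is that one algorithm serves every constraint. Our second lower bound applies to the method and not to all secretary algorithms, so it remains open whether the ratio can be bounded in terms of $\alpha$ and $\kappa$ alone.

### 1.1 Secretary Problems and the Correlation Gap in an Economic Context

Secretary problems model a seller who must serve or turn away customers as they come [BIK07]. The constraint describes which groups of customers can be served together. A submodular objective describes customers whose contributions overlap, and it can be non-monotone once costs are included. The correlation gap [ADSY10] measures how much is lost when demands are independent instead of coordinated, and it governs the performance of posted prices [Yan11]. Our results show that the same parameter bounds the extra cost of overlapping contributions to a seller who has no prior information.

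### 1.2 Our Main Ideas

We compute a weight for each element from an initial sample, and pass these weights to the linear algorithm. Some independent set must have large weight. Also, since we cannot control the linear algorithm's choice, no set of weighted elements may have weight much above its value. If we knew a distribution over good solutions, we could get both properties by sampling elements independently and sparsely from its marginals (Section 2).

To obtain such a distribution, we solve the offline problem on random subsets of the sample. However, this distribution lives on elements that have already gone by. For a new element, we can compute the probability that it would be used if it *alone* were added. These probabilities need not be consistent with any one distribution over solutions. We therefore compare them with the probabilities that would result from adding a whole batch of new elements, which are consistent.

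As the sample grows, each probability evolves as a reverse martingale. An entropy argument shows that a probability of size $\theta$ typically changes little when the batch is much less than a $1/\log(1/\theta)$ fraction of the elements. On its own, this suggests a logarithmic loss. But elements that are wanted with probability only $\theta$ can be drawn from a batch of relative size $\theta$, by oversampling. Hence a batch of relative size $\epsilon$ serves all probabilities between roughly $2^{-1/\epsilon}$ and $\epsilon$, and $O(\log^* k)$ batch sizes suffice (Section 3).

### 1.3 Related Work

*Submodular Secretary Problems.* These were introduced in [GRST10] and by Bateni et al. [BHZ13]. The closest work to ours is that of Feldman and Zenklusen [FZ15], who turn an $\alpha$-competitive linear algorithm for a matroid into an $O(\alpha^2)$-competitive submodular one. Feldman, Svensson and Zenklusen [FSZ18] extend this to matroid intersections. From [FZ15] we take the plan of learning weights from a sample, and the use of the convolution $f_w$ to compare weight with value. Recent work gives an $\mathrm e$-competitive linear algorithm for all matroids [ABH+26] and several sharp submodular ratios [ABHM26].

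*General Constraints.* Babaioff et al. [BIK07] proved an $\Omega(\log n/\log\log n)$ lower bound for linear objectives, and their instance is one ingredient of Theorem B.1. Rubinstein [Rub16] gave ratio $O(\log n\log k)$ for linear objectives. Rubinstein and Singla [RS17] gave $O(\log n\log^2k)$ for monotone subadditive ones.

*Contention Resolution.* Chekuri, Vondrák and Zenklusen [CVZ14] showed that a small correlation gap is equivalent to a good contention resolution scheme, and based a general offline method for submodular maximization on it. Dughmi et al. [DKP23] use such schemes to sparsify packing problems with a known input distribution.

*Resampling.* Testing whether a new element belongs to an offline solution on the past is a standard device [KRTV14, KT17]. Averaging over subsamples is Breiman's bagging [Bre96], whose stability was studied by Soloff et al. [SBW24]. Our entropy argument is in the spirit of correlation rounding [RT12]. To our knowledge, combining it with oversampling is new.

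### 1.4 Preliminaries

Throughout, $f:2^\Omega\to\mathbb R_+$ is submodular with $f(\emptyset)=0$. The family $\mathcal I\subseteq2^\Omega$ is downward closed, its largest set has size $k\ge1$, and $\mathrm{OPT}=\max_{S\in\mathcal I}f(S)$. We write $S+e$ and $S-e$ for adding and removing an element, and take $\log^*$ to be at least 1. For $w\in\mathbb R_+^\Omega$, let $w(S)=\sum_{e\in S}w_e$, $|w|=w(\Omega)$ and $\mathrm{opt}(w)=\max_{S\in\mathcal I}w(S)$. The vector $w|_S$ agrees with $w$ on $S$ and is zero elsewhere.

**The model.** The algorithm knows $n$, sees the elements in uniformly random order, and accepts or rejects each on arrival. It may query $f$ only on elements that have arrived. Our reduction needs only the same access to $\mathcal I$; the linear algorithm keeps whatever access it was designed for. Parameters such as $k,\kappa,\alpha$ may be replaced by known upper bounds. An algorithm is $\alpha$-competitive if its output is independent and has expected value at least $1/\alpha$ of the optimum.

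**Correlation gap.** Let $P$ be the convex hull of the indicator vectors of independent sets. Let $R(x)$ contain each $e$ independently with probability $x_e$. Then $\kappa$ is the least number such that
$$\mathrm E[\mathrm{opt}(w|_{R(x)})]\ge\langle w,x\rangle/\kappa\qquad\text{for all }w\ge0,\ x\in P.$$

**Proposition 1.1** ([FMV11], [BFNS14, Lemma 2.2]). *Let $g$ be non-negative and submodular.*

1. *If $R\subseteq S$ contains each element of $S$ independently with probability $\rho$, then $\mathrm E[g(R)]\ge\rho\,g(S)$.*
2. *If $R$ contains each element with probability at most $\rho$, then $\mathrm E[g(R\cup S)]\ge(1-\rho)g(S)$.*

**Excess.** For $w\ge0$, define
$$f_w(S)=\min_{T\subseteq S}\big(f(T)+w(S\setminus T)\big).$$
It is standard that $f_w$ is submodular (see [FZ15]), and clearly $0\le f_w(S)\le w(S)$. Raising a coordinate of $w$ by $a$ raises $f_w(S)$ by an amount between $0$ and $a$. The *excess* of $w$ is
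$$\mathrm{ex}(w)=\max_{T\subseteq\operatorname{supp}w}\big(w(T)-f(T)\big)=|w|-f_w(\operatorname{supp}w).$$

**Certificates.** A *label* is a number $2^i$ with $i\in\mathbb Z$. A *certificate* is a vector $v$ with independent support and $\mathrm{ex}(v)=0$, whose nonzero entries are labels. Setting entries of a certificate to zero leaves a certificate.

Each $S\in\mathcal I$ gives a certificate $v^S$ with $|v^S|\ge f(S)/2$. Scan $S$ in a fixed order, unrelated to the arrival order, and keep an element if its marginal value to the elements already kept is positive. Round that marginal down to a label. By submodularity, the kept marginals sum to at least $f(S)$, and those in any kept subset $T$ sum to at most $f(T)$.

## 2 Sparse Independent Weights

We begin with the case where a distribution over certificates is known. In this section, $w\ge0$ is a random vector with independent, finitely supported coordinates. We put $Z=\operatorname{supp}w$ and assume $\Pr[e\in Z]\le\rho\le1/2$ for every $e$. Define
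$$c_e=\min_{T\subseteq Z-e}\big(f(T+e)+w((Z-e)\setminus T)\big)-f_w(Z-e).$$
This quantity is independent of $w_e$. If $e$ is given weight $a$, its marginal value to $Z-e$ under the convolution is $\min(a,c_e)$. We will also use that any $h\ge0$ independent of $w_e$ satisfies
$$\mathrm E[h\,\mathbf 1_{e\in Z}]\le\rho\,\mathrm E[h]\le2\rho\,\mathrm E[h\,\mathbf 1_{e\notin Z}].\tag{1}$$

**Lemma 2.1.** *Suppose a random certificate $v$ satisfies $\Pr[w_e=\ell]\le\rho\Pr[v_e=\ell]$ for all $e$ and all $\ell>0$. Then $\mathrm E[\mathrm{opt}(w)]\ge\mathrm E|w|/\kappa$ and $\mathrm E[\mathrm{ex}(w)]\le4\rho\,\mathrm E|w|$.*

*Proof.* By zeroing entries of $v$ at random, we may assume that the hypothesis holds with equality, so $\mathrm E|w|=\rho\,\mathrm E|v|$. Take $v$ independent of $w$, and let $V=\operatorname{supp}v$.

The vector of probabilities $\Pr[e\in Z]$ lies in $P$. Let $\bar w_e=\mathrm E[w_e\mid e\in Z]$. Since $\mathrm{opt}$ is convex, $\mathrm E[\mathrm{opt}(w)\mid Z]\ge\mathrm{opt}(\bar w|_Z)$. The first claim now follows from the definition of $\kappa$.

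For the second claim, submodularity gives $f_w(Z)\ge\sum_{e\in Z}\min(w_e,c_e)$. Hence, using (1) in the last step,
$$\mathrm E[\mathrm{ex}(w)]\le\mathrm E\sum_{e\in Z}(w_e-c_e)^+=\rho\,\mathrm E\sum_{e\in V}(v_e-c_e)^+\le2\rho\,\mathrm E\sum_{e\in V\setminus Z}(v_e-c_e)^+.\tag{2}$$
Let $w'=w+v|_{V\setminus Z}$. Using first $w'\ge v-v|_Z$ and then submodularity,
$$f_v(Z\cup V)-v(Z)\le f_{w'}(Z\cup V)\le|w|+\sum_{e\in V\setminus Z}\min(v_e,c_e).$$
So the last sum in (2) is at most $|v|+|w|-f_v(Z\cup V)$. By Proposition 1.1(2), $\mathrm E[f_v(Z\cup V)\mid v]\ge(1-\rho)f_v(V)=(1-\rho)|v|$. The sum therefore has expectation at most $\rho\,\mathrm E|v|+\mathrm E|w|=2\,\mathrm E|w|$. ∎

The weights we learn will satisfy the hypothesis of Lemma 2.1 only approximately. For non-monotone $f$, a stray element of tiny weight could destroy the value of all the others. The next lemma shows that sparsity makes this harmless on average.

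**Lemma 2.2.** *For any random set $G\subseteq Z$, which may depend on $w$,*
$$\mathrm E[\mathrm{ex}(w)]\le\mathrm E[\mathrm{ex}(w|_G)]+\mathrm E[w(Z\setminus G)]+2\rho\,\mathrm E|w|.$$

*Proof.* Let $c_e^-=\max(-c_e,0)$ and $H=\{e\notin Z:c_e<0\}$. Then $0\le f_w(Z\cup H)\le|w|-\sum_{e\notin Z}c_e^-$. So (1) gives $\mathrm E\sum_{e\in Z}c_e^-\le2\rho\,\mathrm E|w|$. By submodularity, $f_w(Z)\ge f_w(G)-\sum_{e\in Z}c_e^-$. Subtract this from $|w|=w(G)+w(Z\setminus G)$ and take expectations. ∎

## 3 Learning the Weights from a Sample

**Definition 3.1.** A *linearization* draws a rate $t\in[0,1]$ and a random seed, without looking at $f$ or $\mathcal I$. It then draws a sample $A$ containing each element independently with probability $t$. It sets $w_e=0$ for $e\in A$. For $e\notin A$, it computes $w_e\ge0$ from $t$, the seed, $A$, $e$, and the restrictions of $f$ and $\mathcal I$ to $A+e$.

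**Theorem 3.2.** *For each $0<\delta\le1/(8\kappa)$ there is a linearization with the following property. On every instance of rank $k$ and correlation gap $\kappa$, there is a number $M=\Omega(\delta^2\,\mathrm{OPT}/\log^*k)$ such that*
$$\mathrm E[\mathrm{opt}(w)]\ge\frac M{4\kappa}\qquad\text{and}\qquad\mathrm E[\mathrm{ex}(w)]\le\delta M.$$
*Moreover, every $w_e$ is at most $\mathrm{OPT}$, and $\mathrm E|\operatorname{supp}w|\le k$.*

### 3.1 The Algorithm

For $U\subseteq\Omega$, let $\mathrm{Sol}(U)$ be the certificate $v^S$ that maximizes $|v^S|$ over independent $S\subseteq U$. Ties are broken by a fixed order on the sets $S$.

Give the elements independent uniform times in $[0,1]$, and let $U_t$ be the set of elements with time at most $t$. For an element $e$, a label $\ell$ and $t\in[1/4,1]$, define
$$p_{e,\ell}(t)=\Pr\big[\mathrm{Sol}(U_{1/4}+e)_e=\ell\ \big|\ U_t-e\big].$$
Concretely, keep each element of $U_t-e$ with probability $1/(4t)$, add $e$, solve, and ask whether $e$ receives label $\ell$. We record three facts.

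1. The process $p_{e,\ell}(\cdot)$ is independent of the time of $e$, and $\sum_\ell p_{e,\ell}(t)\le1$.
2. It is a martingale as $t$ decreases. This is because, given $U_t-e$, the set $U_{1/4}-e$ is independent of the sets $U_{t'}-e$ with $t'>t$.
3. For $e\in U_t$, we have $\Pr[\mathrm{Sol}(U_{1/4})_e=\ell\mid U_t]=p_{e,\ell}(t)/(4t)$.

Let $\mu_{e,\ell}=\mathrm E[p_{e,\ell}(t)]$, which does not depend on $t$. Only finitely many of these are nonzero, and those have $\ell\le\mathrm{OPT}$. By Proposition 1.1(1) applied to an optimal set,
$$W:=\sum_{e,\ell}\ell\,\mu_{e,\ell}=4\,\mathrm E|\mathrm{Sol}(U_{1/4})|\ge\mathrm{OPT}/2.\tag{3}$$

We next cut probabilities into layers. Let $\theta_0=1$ and $\theta_1=2^{-8}$, and let $\theta_{j+1}=2^{-1/\sqrt{\theta_j}}$ for $j\ge1$. Let $J\ge1$ be the least index with $\theta_J\le1/k$, so $J=O(\log^*k)$. Put
$$\varphi_j(p)=\big(\min(p,\theta_j)-\theta_{j+1}\big)^+\quad(j<J),\qquad\varphi_J(p)=\min(p,\theta_J).$$
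These functions are non-decreasing and 1-Lipschitz. They satisfy $0\le\varphi_j\le\theta_j$ and $\sum_{j=0}^J\varphi_j(p)=p$. Finally, let $q$ be the largest power of two with $\sqrt q\le\delta/27$, and let $\epsilon_j=q\theta_j$. Note that $\sqrt q\le1/216$.

> **Algorithm Linearize.**
> 1. Choose $j\in\{0,\dots,J\}$ and $t\in[1/4,1/2]$ uniformly and independently. Take the sample $A=U_t$.
> 2. Make each $e\notin A$ a *candidate* independently with probability $\epsilon_j/(1-t)$.
> 3. For each candidate $e$, *mark* each label $\ell$ independently with probability $\varphi_j(p_{e,\ell}(t))/\theta_j$.
> 4. Let $w_e$ be the largest label marked for $e$, or $0$ if there is none.

For $e\notin A$, the number $p_{e,\ell}(t)$ can be computed from $t$ and the instance on $A+e$. So this is a linearization.

### 3.2 Stability of the Layers

**Lemma 3.3.** *Let $p_0,\dots,p_m$ be a $[0,1]$-valued martingale with mean $\mu$, and let $0<\theta\le1$. Put $X_i=|p_i-p_{i-1}|$ if $\max(p_i,p_{i-1})>\theta$, and $X_i=0$ otherwise. Then*
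$$\frac1m\sum_{i=1}^m\mathrm E[X_i]\le4\mu\sqrt{\frac{\ln(2/\theta)}m}.$$

*Proof.* Let $\psi(p)=(p+\theta)\ln(1+p/\theta)$, so that $\psi''(p)=1/(p+\theta)$. By convexity, $0\le\psi(p)\le p\,\psi(1)\le2p\ln(2/\theta)$. If $X_i>0$, then $\psi''\ge1/(2(p_i+p_{i-1}))$ between $p_{i-1}$ and $p_i$. Hence, reading $0/0$ as $0$,
$$\psi(p_i)-\psi(p_{i-1})-\psi'(p_{i-1})(p_i-p_{i-1})\ge\frac{X_i^2}{4(p_i+p_{i-1})}.$$
The linear term has mean zero, so summing over $i$ gives $\sum_i\mathrm E[X_i^2/(p_i+p_{i-1})]\le8\mu\ln(2/\theta)$. Since $\sum_i\mathrm E[p_i+p_{i-1}]=2m\mu$, Cauchy–Schwarz proves the lemma. ∎

With $t$ uniform in $[1/4,1/2]$, define the *drift* of layer $j$ to be
$$\Delta_j=\sum_{e,\ell}\ell\;\mathrm E\big|\varphi_j(p_{e,\ell}(t))-\varphi_j(p_{e,\ell}(t+\epsilon_j))\big|.$$

**Lemma 3.4.** $\sum_{j<J}\Delta_j\le24\sqrt q\,W$.

*Proof.* Fix $j<J$ and let $m=1/(4\epsilon_j)$, which is an integer. Write $t=1/4+s+i\epsilon_j$, with $s$ uniform in $[0,\epsilon_j)$ and $i$ uniform in $\{0,\dots,m-1\}$. For fixed $s$, the values of $p_{e,\ell}$ on this grid, read backwards, form a martingale. The function $\varphi_j$ is 1-Lipschitz and vanishes on $[0,\theta_{j+1}]$. So Lemma 3.3 gives
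$$\Delta_j\le8W\sqrt{q\,\theta_j\ln(2/\theta_{j+1})}.$$
For $j=0$, we have $\sqrt{\ln(2/\theta_1)}<2.5$. For $j\ge1$, we have $\ln(2/\theta_{j+1})\le\theta_j^{-1/2}$, and $\sum_{j\ge1}\theta_j^{1/4}<0.5$. Summing over $j$ gives the bound. ∎

The last layer contains arbitrarily small probabilities, so it needs a different argument.

**Lemma 3.5.** $\Delta_J\le\sqrt q\,W$.

*Proof.* Fix $t$, and let $\epsilon=\epsilon_J$ and $t'=t+\epsilon$. Give each element $u$ a further independent uniform number $r_u\in[0,1]$, and let
$$V=\{u\in U_t:r_u\le\tfrac1{4t}\},\quad V'=\{u\in U_{t'}:r_u\le\tfrac1{4t'}\},\quad Y=\{u\in U_{t'}:r_u\le\tfrac1{4t}\}.$$
Then $V,V'\subseteq Y$, and each element lies in $Y$ with probability $t'/(4t)$. Given $Y$, each of its elements is missing from $V$ with probability $\epsilon/t'\le4\epsilon$, and likewise for $V'$.

The set that defines $\mathrm{Sol}(Y+e)$ has at most $k$ elements. So, given $Y$, it lies in both $V+e$ and $V'+e$ with probability at least $1-8\epsilon k$. In that case $\mathrm{Sol}$ agrees on all three sets. Given the times, the events $\mathrm{Sol}(V+e)_e=\ell$ and $\mathrm{Sol}(V'+e)_e=\ell$ have probabilities $p_{e,\ell}(t)$ and $p_{e,\ell}(t')$. Therefore
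$$\begin{aligned}\sum_{e,\ell}\ell\;\mathrm E\min\big(p_{e,\ell}(t),p_{e,\ell}(t')\big)&\ge(1-8\epsilon k)\sum_{e,\ell}\ell\,\Pr[\mathrm{Sol}(Y+e)_e=\ell]\\&=(1-8\epsilon k)\,\frac{4t}{t'}\,\mathrm E|\mathrm{Sol}(Y)|\ \ge\ (1-8\epsilon k)(1-4\epsilon)W.\end{aligned}$$
The last step uses $|\mathrm{Sol}(Y)|\ge|\mathrm{Sol}(V)|$, and that $V$ is distributed as $U_{1/4}$. Since $|a-b|=a+b-2\min(a,b)$ and $\varphi_J$ is 1-Lipschitz, we get $\Delta_J\le24\epsilon kW\le24qW\le\sqrt q\,W$. ∎

### 3.3 The Analysis

*Proof of Theorem 3.2.* Let $M=qW/(J+1)$. By (3), this has the required size. For the analysis we may take the set of candidates to be $B=U_{t+\epsilon_j}\setminus U_t$, which has the correct distribution given $A$.

Given $j$ and $t$, the label $\ell$ is marked for $e$ with probability
$$\epsilon_j\,\mathrm E[\varphi_j(p_{e,\ell}(t))]/\theta_j=q\,\mathrm E[\varphi_j(p_{e,\ell}(t))].$$
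Averaging over $j$ gives $q\mu_{e,\ell}/(J+1)$. So the expected sum of all marked labels is $M$. The expected number of marks is at most $q\sum_{e,\ell}\mu_{e,\ell}\le4qk\le k$. A sum of distinct labels is at most twice the largest, and hence
$$M/2\le\mathrm E|w|\le M.$$

Define *ideal* weights $w^*$ by the same rule, with $p_{e,\ell}(t+\epsilon_j)$ in place of $p_{e,\ell}(t)$. Couple the two markings by using one uniform random number for each pair $(e,\ell)$. Let $D$ be the sum of $\ell$ over the pairs marked in exactly one of them. By Lemmas 3.4 and 3.5,
$$\mathrm E[D]=\frac q{J+1}\sum_{j=0}^J\Delta_j\le26\sqrt q\,M\le\delta M.\tag{4}$$
(The lemmas give 25; the slack is used in Appendix A.) If $w_e\ne w_e^*$, the larger of the two is marked in only one marking. Thus
$$\sum_{e:\,w_e\ne w^*_e}\max(w_e,w^*_e)\le D.\tag{5}$$

First condition on $j$, $t$ and $U'=U_{t+\epsilon_j}$. This fixes all the numbers $p_{e,\ell}(t+\epsilon_j)$. Each $e\in U'$ lies in $B$ independently with probability $\epsilon_j/(t+\epsilon_j)$. So the coordinates of $w^*$ are independent, and for $e\in U'$ and every label $\ell$,
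$$\Pr[w_e^*=\ell\mid U']\le\frac{\epsilon_j}{t+\epsilon_j}\cdot\frac{p_{e,\ell}(t+\epsilon_j)}{\theta_j}=4q\,\Pr[\mathrm{Sol}(U_{1/4})_e=\ell\mid U'].$$
Lemma 2.1 applies with $\rho=4q$. Removing the conditioning, we get
$$\mathrm E[\mathrm{opt}(w^*)]\ge\mathrm E|w^*|/\kappa,\qquad\mathrm E[\mathrm{ex}(w^*)]\le16q\,\mathrm E|w^*|.$$
By (4) and (5),
$$\mathrm E[\mathrm{opt}(w)]\ge\frac{M/2-\mathrm E[D]}\kappa-\mathrm E[D]\ge\frac M{2\kappa}-2\delta M\ge\frac M{4\kappa}.$$

Now condition instead on $j$, $t$ and $A$. The coordinates of $w$ are then independent. Each is nonzero with probability at most $\epsilon_j/((1-t)\theta_j)\le2q$. Apply Lemma 2.2 with $\rho=2q$ and $G=\{e:w_e=w_e^*>0\}$. We have $\mathrm{ex}(w|_G)\le\mathrm{ex}(w^*)$, and $w(\operatorname{supp}w\setminus G)\le D$ by (5). Also $\mathrm E|w^*|\le M+\mathrm E[D]\le2M$. Therefore
$$\mathrm E[\mathrm{ex}(w)]\le32qM+26\sqrt q\,M+4qM\le27\sqrt q\,M\le\delta M.\qquad∎$$

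## 4 Submodular Maximization in the Secretary Setting

### 4.1 Given an Algorithm for Linear Objectives

**Theorem 4.1.** *Suppose that an independence system of rank $k$ and correlation gap $\kappa$ has an $\alpha$-competitive secretary algorithm $\mathrm{Lin}$ for non-negative linear objectives. Then it has an $O((\alpha\kappa)^3\log^*k)$-competitive secretary algorithm for non-negative submodular objectives.*

*Proof.* Run Linearize with $\delta=1/(8\alpha\kappa)$. For $A$, take the first $m$ elements, where $m$ is binomial with parameters $n$ and $t$, and reject them all. The weight of each later element can be computed when it arrives. Given $A$ and $w$, the order of the later elements is uniform.

Place the elements of $A$ in uniformly random distinct positions among $1,\dots,n$. Fill the other positions with the later elements as they arrive. This gives a uniform order of $\Omega$ that is independent of $w$. Feed it to $\mathrm{Lin}$ with weights $w$, and accept an element if $\mathrm{Lin}$ accepts it and its weight is positive.

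The output $S$ is independent and lies in $\operatorname{supp}w$. So
$$\mathrm E[f(S)]\ge\mathrm E[w(S)]-\mathrm E[\mathrm{ex}(w)]\ge\frac M{4\alpha\kappa}-\delta M=\frac M{8\alpha\kappa}=\Omega\!\left(\frac{\mathrm{OPT}}{(\alpha\kappa)^3\log^*k}\right).\qquad∎$$

An efficient version requires that the offline problem be efficiently approximable, and this turns out to be enough. We prove the following in Appendix A.

**Theorem 4.2.** *Suppose also that $\mathrm{Lin}$ runs in polynomial time, and that there is a polynomial-time $\gamma$-approximation for maximizing $f$ over the independent subsets of any given $U\subseteq\Omega$, using only queries inside $U$. Then ratio $O(\gamma(\alpha\kappa)^3\log^*n)$ can be achieved in polynomial time.*

### 4.2 Given Only the Correlation Gap

The learned weights have small support, which lets us remove the dependence on $n$ from the general linear algorithm. Rubinstein [Rub16, Theorem 3] gives an $O(\log N\log k)$-competitive algorithm for linear objectives on any independence system with $N$ elements and rank at most $k$. It needs to know only $N$, and tests independence only on elements that have arrived.

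**Theorem 4.3.** *Every independence system of rank $k\ge2$ and correlation gap $\kappa$ has an $O(\kappa^3\log^6k\,\log^*k)$-competitive secretary algorithm for non-negative submodular objectives.*

*Proof.* If $\kappa>k$, run the classical secretary algorithm on the values of independent singletons. This is $O(k)$-competitive.

Otherwise let $N=k^c$ for a large integer constant $c$, and run Linearize with $\delta$ chosen below. Assign sorted independent uniform times in $[0,1]$ to the elements after the sample, and cut $[0,1]$ into $N^2$ equal slots. Give Rubinstein's algorithm one item per slot: the element of $\operatorname{supp}w$ in that slot, or an unusable dummy if there is none. Stop if a slot receives a second element of $\operatorname{supp}w$.

If $|\operatorname{supp}w|\le N$, then with probability at least $1/2$ there is no collision, and in that case the items are in uniform order. So for such $w$ we collect expected weight at least $\mathrm{opt}(w)/\alpha$, where $\alpha=O(c\log^2k)$. Set $\delta=1/(16\alpha\kappa)$.

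By Theorem 3.2, $\Pr[|\operatorname{supp}w|>N]\le k/N$, and always $\mathrm{opt}(w)\le k\,\mathrm{OPT}$. These outcomes thus contribute at most $k^{2-c}\,\mathrm{OPT}$ to $\mathrm E[\mathrm{opt}(w)]$. Since $M/\kappa=\Omega(\mathrm{OPT}/(c^2k^4))$, this is at most $M/(8\kappa)$ for large $c$. The output therefore has expected value at least $M/(8\alpha\kappa)-\delta M=M/(16\alpha\kappa)$. ∎

## A Proof of the Polynomial-Time Reduction

*Proof of Theorem 4.2.* We count oracle calls, arithmetic operations and random draws. If any of $\alpha,\kappa,\gamma$ exceeds $n$, the classical algorithm on singletons suffices. Otherwise we make three changes to Section 3.

*The solver.* Let $\mathrm{Sol}(U)=v^S$, where $S$ is the output of the offline algorithm on $U$, run with fresh randomness. Then (3) becomes $W\ge\mathrm{OPT}/(2\gamma)$. Lemma 3.5 is the only other step that used the optimality of $\mathrm{Sol}$.

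*The last layer.* Let $J\ge1$ be the least index with $\theta_J\le\sqrt q/(4n\gamma)$, so $J=O(\log^*n)$. The labels that can occur for an element sum to at most $2\,\mathrm{OPT}$, and $0\le\varphi_J\le\theta_J$. Hence $\Delta_J\le2n\theta_J\,\mathrm{OPT}\le\sqrt q\,W$, which replaces Lemma 3.5.

*Estimation.* In computing $w$, replace $p_{e,\ell}(t)$ by its empirical frequency $\hat p_{e,\ell}$ in $N=\lceil16n^2\gamma^2/q\rceil$ trials. Use separate trials for each element, and leave $w^*$ unchanged.

The estimates are unbiased, sum to at most 1 over $\ell$, and are independent across elements given $t$ and $A$. So the bounds on $\mathrm E|w|$ and the use of Lemma 2.2 are unaffected. The $\varphi_j$ are non-decreasing and sum to the identity, so $\sum_j|\varphi_j(\hat p)-\varphi_j(p)|=|\hat p-p|$. This has expectation at most $1/\sqrt N$. The total drift therefore grows by at most $2n\,\mathrm{OPT}/\sqrt N\le\sqrt q\,W$, and (4) still holds.

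The proof of Theorem 4.1 now applies with $M=\Omega(\delta^2\,\mathrm{OPT}/(\gamma\log^*n))$. ∎

## B Lower Bounds

### B.1 The Correlation Gap Is Needed

**Theorem B.1.** *For arbitrarily large $k$, there is an independence system of rank $k$, known in advance, with these properties:*

1. *Linear objectives admit an $O(1)$-competitive secretary algorithm, and submodular objectives admit an offline $O(1)$-approximation, both in polynomial time.*
2. *Every secretary algorithm for coverage objectives has ratio $\Omega(k/\log k)$.*
3. *The correlation gap is $O(k/\log k)$.*

*Proof.* Let $h$ be large, $k=5h$ and $s=\lceil\ln(4k)\rceil$. The elements form a grid with $h$ columns and $\lceil(h/s)^h\rceil$ rows. A *line* is a row or a column. A set is independent if it has at most $s$ elements, or if it has at most $k$ elements and lies in one line.

*Coverage objectives.* Make each element *active* independently with probability $s/h$. Let $f(S)$ be the number of columns in which $S$ has an active element. With probability at least $1/2$ some row is entirely active, so $\mathrm E[\mathrm{OPT}]\ge h/2$.

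An output of value more than $s$ must lie in the row of the first accepted element. When that element is accepted, the elements of its row that have not yet arrived are still independently active, and at most $s$ of them are active in expectation. So every algorithm has expected value at most $2s+1$, which proves (2).

*Correlation gap.* For $x\in P$, keep each element of $R(x)$ with probability $s/(2k)$, and discard everything if more than $s$ elements remain. Since $|x|\le k$, Markov's inequality shows that each $e$ survives with probability at least $x_es/(4k)$. So $\kappa\le4k/s$.

*Algorithms.* The offline problem is the best of $O(n)$ cardinality-constrained problems, each of which has a constant-factor approximation [GRST10]. For linear objectives, we use that choosing a given number of elements has an $\mathrm e$-competitive algorithm [BIKK07]. Run one of the following two procedures, each with probability $1/2$:

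- Use that algorithm to choose $s$ elements.
- Sample each element with probability $1/2$, and find the line whose $k$ heaviest sampled elements have the largest total weight. Use that algorithm to choose up to $k$ of the unsampled elements of this line.

Scale so that $\mathrm{opt}(w)=1$, and let $H$ be the $s$ heaviest elements. If $w(H)\ge1/512$, the first procedure is constant-competitive. Otherwise the optimum lies in a line, and every element outside $H$ has weight at most $1/(512s)$.

For a line $\lambda$, let $T_\lambda$ be its $k$ heaviest elements (or all of them, if it has fewer). Call $\lambda$ *heavy* if $w(T_\lambda)\ge1/4$. There are at most $4h$ heavy rows. Indeed, $4h+1$ heavy rows would have total weight more than $h$, so some column would meet them in an independent set of weight more than 1. Hence there are at most $k$ heavy lines.

By Hoeffding's inequality, the sampled weight of $T_\lambda\setminus H$ deviates from its mean by more than $1/32$ with probability at most $2\mathrm e^{-s}\le1/(2k)$. So with probability at least $1/2$, every heavy line has weight at least $w(T_\lambda)/2-1/16$ in both the sampled and the unsampled part of $T_\lambda$. In that event the optimal line has sampled weight at least $7/16$, so the chosen line is heavy. The unsampled part of its set $T_\lambda$ then has weight at least $1/16$, and the second procedure is constant-competitive. ∎

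### B.2 The Iterated Logarithm Is Needed for Linearization

In this section the constraint is revealed only on the elements that have arrived, as in Definition 3.1.

**Theorem B.2.** *For every $L\ge2$, there is a distribution over instances with $\kappa\le64$, $\mathrm{OPT}=L$ and $\log^*k\le\log^*n=O(L)$, on which every linearization satisfies*
$$\mathrm E[\mathrm{opt}(w)]\le4+\mathrm E[\mathrm{ex}(w)].$$

On these instances, the two inequalities of Theorem 3.2, taken with $\kappa=64$, force the average of $M$ to be $O(1)=O(\mathrm{OPT}/\log^*k)$. So the dependence on $k$ in that theorem is optimal.

*Proof.* Let $d=\lceil\log_2L\rceil$. The ground set has levels $\Omega_1,\dots,\Omega_L$, which we define in order. Each $e\in\Omega_i$ has an independent uniform hidden *color* in $[m_i]$, where $m_i=L^2|\Omega_i|$. A *guess* for level $j$ assigns a color to every element of the lower levels. Let $\Gamma_j$ be the number of guesses, $K_j=16L^2\Gamma_j$ and $n_j=K_j^d$. Level $j$ has $n_j$ elements for each guess, and each has *size* $\sigma_e=1/n_j$. Each level adds a bounded number of exponentiations, so $\log^*n=O(L)$.

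An element *matches* an element $e$ of a lower level if its guess for $e$ is correct. A set is *consistent* if each of its elements matches all its elements of lower levels. For $0\le i\le d$, let $Q_i$ be the convex hull of the vectors $z\ge0$ that have consistent support and satisfy
$$z(\Omega_j)\le1\quad\text{and}\quad z_e\le K_j^i/n_j\qquad\text{for all }j\text{ and }e\in\Omega_j.$$
We call these vectors the *generators* of $Q_i$. Let $Q_*=\{z\ge0:|z|\le1\}$, and let $\Pi$ be the Minkowski sum $Q_*+\sum_{i=0}^d2^{-i}Q_i$. This set is convex and downward closed. Define
$$\mathcal I=\{S:\sigma|_S\in\Pi\},\qquad f(S)=\sum_{j=1}^L\min\big(1,\sigma(S\cap\Omega_j)\big).$$
The set of elements whose guesses are entirely correct is independent, so $\mathrm{OPT}=L$.

*The correlation gap.* Let $x\in P$, and write $\sigma x$ for the coordinatewise product, which lies in $\Pi$. Since $2^{-d}L\le1$, we can write $x=x^*+\sum_{i<d}x^i$, where $|\sigma x^*|\le2$ and $\sigma x^i\in2^{-i}Q_i$. Let $b=1/32$. By thinning $R(x)$, we can independently give each $e$ at most one type, namely type $i$ with probability $bx^i_e$ and type $*$ with probability $bx^*_e$. If $e\in\Omega_j$ receives type $i$ and $bx^i_e<1/K_j$, change its type to $*$.

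The expected total size of type $*$ is at most $2b+\sum_jd\,\Gamma_j/K_j\le1/8$. Keep these elements if their total size is at most 1. As all sizes are at most $1/2$, Markov's inequality shows that an element of type $*$ is kept with probability at least $1/2$. The size vector of the kept elements lies in $Q_*$.

For type $i$, write $\sigma x^i=2^{-i}\sum_c\lambda_cz^c$, where the $z^c$ are generators of $Q_i$ and the $\lambda_c$ are convex coefficients. Put $\hat z^c_e=z^c_e/(bx^i_e)$ if $e$ has type $i$, and $\hat z^c_e=0$ otherwise. For $e\in\Omega_j$ of type $i$, we have
$$\hat z_e^c\le K_j^{i+1}/n_j\le1,\qquad\sum_c\lambda_c\hat z^c_e=2^i\sigma_e/b.$$
Obtain $y^c$ from $\hat z^c/8$ by zeroing each level $j$ on which $\hat z^c(\Omega_j)>8$. Then $y^c\in Q_{i+1}$.

Given that $e\in\Omega_j$ has type $i$, the expectation of $\hat z^c(\Omega_j)$ is at most 2. So this level of $y^c$ is zeroed with probability at most $1/4$. By Markov's inequality again, with probability at least $1/2$ we have
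$$\sum_c\lambda_cy^c_e\ge\frac1{16}\cdot\frac{2^i\sigma_e}b=2^{i+1}\sigma_e.$$
Keep $e$ in this case. The size vector of the kept elements of type $i$ then lies in $2^{-(i+1)}Q_{i+1}$.

Together, the kept elements form an independent subset of $R(x)$, which contains each $e$ with probability at least $x_e/64$. Hence $\kappa\le64$.

*Linearizations.* The restriction of $\mathcal I$ to a set depends only on the colors in that set. Condition on the rate, the seed, $A$ and the colors of $A$. Then each $w_e$ is a function of the color of $e$.

Obtain $w'$ from $w$ by capping each $w_e$ at $\sigma_e$, and then scaling down any level of total weight more than 1 to weight 1. The weight removed from level $j$ is
$$\max\Big(w(\Omega_j)-1,\ \sum_{e\in\Omega_j}(w_e-\sigma_e)^+\Big).$$
This is at most $w(T)-f(T)$ for some $T\subseteq\Omega_j\cap\operatorname{supp}w$. Since $f$ is additive across levels, $|w-w'|\le\mathrm{ex}(w)$.

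Call an element *lucky* if it matches some unsampled element of a lower level. For $u\in\Omega_j$, this has probability at most $\sum_{i<j}|\Omega_i|/m_i\le1/L$. It is independent of $w'_u$, which depends only on the colors in level $j$. As $|w'|\le L$, the lucky elements have expected $w'$-weight at most 1.

Finally, let $S\in\mathcal I$, and let $S'$ consist of its elements that are neither sampled nor lucky. Every consistent subset of $S'$ lies in one level, so every generator supported in $S'$ has total at most 1. Thus $w'(S')\le\sigma(S')\le1+\sum_i2^{-i}\le3$. Sampled elements have weight zero, so adding the three contributions gives $\mathrm E[\mathrm{opt}(w)]\le3+1+\mathrm E[\mathrm{ex}(w)]$. ∎
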